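# Trace Norm Multi-task Learning with Gaussian Inputs under Any Fixed Pattern of Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for low-rank multi-task learning (MTL) with few observations per task usually assume that each task has its own inputs, or that labels are missing at random. This paper removes both assumptions. We consider $T$ linear tasks that share a pool of Gaussian inputs in $\mathbb R^d$ with unknown covariance. Each task is labelled on $m$ inputs, following any pattern chosen independently of the inputs and the noise. Let the parameter matrix have rank $r$. Let $\kappa$ be the largest share, either of the tasks or of a direction in its row space, that is attached to a single input.

If $m\gtrsim r+d\kappa+\ln^3T$, whitened trace norm minimization recovers the matrix exactly from noiseless labels. The pattern need not be connected or have a spectral gap, and no condition number appears. For a uniformly random row space, $r\gtrsim\ln^3(dT)$ and equally used inputs, this matches the parameter counting bounds up to a constant.

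Under Gaussian noise of level $\sigma$, the regularized estimator has average error $O(\sigma\sqrt{r(d+T)/(mT)})$ if, in addition, no input carries more than a $1/(rd)$ fraction of the labels. A polynomial-time refinement attains this rate without the extra condition, using $\ln T$ times more labels. We prove a matching lower bound for every pattern.

**Keywords:** Multi-task learning; Trace norm regularization; Missing labels; High dimensional statistics

## 1. Introduction

Multi-task learning fits related prediction problems jointly, so that each needs fewer labels. A standard model takes the $d\times T$ matrix of parameters to have low rank and estimates it with a trace norm penalty (Argyriou et al., 2008). The existing theory covers three sampling schemes:

1. All tasks are labelled on the same inputs. This needs $m\gtrsim d$ labels per task (Negahban and Wainwright, 2011).
2. Every task has its own independent inputs (Tripuraneni et al., 2021; Boursier et al., 2022; Liu, 2023).
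3. The tasks share a pool of inputs, and labels are revealed at random positions (Xu et al., 2013; Yu et al., 2014).

Many data sets follow none of these schemes. Several laboratories may measure different outcomes on different cohorts, which gives a pattern of blocks that may even be disconnected. This suggests the following question.

> *Can we learn from about $r$ labels per task when the tasks reuse inputs in an arbitrary way?*

Our starting point is Liu (2023), who studies the second scheme. That paper seeks a restricted strong convexity (RSC) inequality valid for all matrices, and announces the Frobenius error $\sigma\sqrt{r(d+T)/(mT)}$. Its proof writes the predictions of every candidate matrix through one common Gaussian matrix. This representation holds in law for a fixed candidate, but not for all candidates at once. Theorem 6 below shows that the announced bound is too small by a factor $\sqrt T$.

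We show that the representation has a valid substitute, with an error controlled by the trace norm. The substitute does not need the tasks to have independent inputs.

**Contributions.** We answer the question positively for Gaussian inputs. Let $n$ be the size of the pool and $b$ the largest number of labels on one input. The following statements specialize our results to generic tasks. Section 2 treats arbitrary parameter matrices.

**Theorem 1 (Informal upper bounds)** *Fix any pattern with $m$ labels per task. Let the inputs be Gaussian, let the row space of the ground truth be uniformly random, and let $r\gtrsim\ln^3(dT)$. If*
$$m\gtrsim r,\qquad mT\gtrsim rd,\qquad mT/b\gtrsim d,\tag{1}$$
*then with high probability whitened trace norm minimization is exact on noiseless labels. Under Gaussian noise, the average error per task of the regularized estimator is*
$$O\Big(\sigma\sqrt{\tfrac{r(d+T)}{mT}}\,\Big(1+\sqrt{\tfrac{rbd}{mT}}\Big)\Big).$$
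*If (1) holds with a factor $\ln T$ to spare, a polynomial-time refinement removes the last factor.*

**Theorem 2 (Informal lower bounds)** *For every pattern, exact recovery of a generic matrix requires $m\ge r$, $mT\ge rd$ and $n\ge d$. No estimator has worst-case average error of smaller order than $\sigma\sqrt{r(d+T)/(mT)}$.*

If all inputs carry equally many labels, then $mT/b=n$, and (1) is necessary up to constants. In that case only the counts matter, and the arrangement of the labels does not.

For separate inputs, Boursier et al. (2022) bound the Frobenius error of the trace norm estimator by $\tilde O(\sigma\sqrt{r(d^2/m+T)/m}+\sqrt{rd(d+T)}/m)$. This does not vanish with the noise. Sharper rates are known for spectral and nonconvex methods, also with separate inputs (Niu et al., 2024; Ding et al., 2026; Cai et al., 2026).

Matrix completion is well understood under random sampling (Candès and Recht, 2009; Hariri, 2026). For deterministic patterns without features, the guarantees depend on spectral properties of the pattern (Heiman et al., 2014; Bhojanapalli and Jain, 2014; Foucart et al., 2021). The exact recovery theorem of Bhojanapalli and Jain needs order $r^2$ entries per row. To our knowledge, Theorem 1 is the first guarantee at the counting bound for an efficient method that holds for every balanced pattern. The random features are what make this possible.

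Gordon's inequality extends to independent blocks (Akhtiamov et al., 2024), and recently to matrix variables (arXiv:2612.20278; arXiv:2612.44434). We use transportation instead, through the sequential coupling method of Marton (1996) and Talagrand (1996). Montanari and Zhou (2022) combine nets and transportation to study a fixed number of data-dependent projections. Our Lemma 8 handles all projections together and orders them so that the total cost is a trace norm.

## 2. Main Results

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the spectral, Frobenius and trace norms. The $t$-th column of $A$ is $A^{(t)}$, and $(a_t)_t$ is the matrix with columns $a_t$. The letters $c,C$ denote positive universal constants whose values may change.

The inputs $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma\succ0$. A *pattern* is a fixed family of sets $S_1,\dots,S_T\subseteq[n]$, each of size $m$. A task with more labels may discard the surplus. We observe
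$$y_i^t=\langle M^{*(t)},x_i\rangle+\epsilon_i^t,\qquad i\in S_t,\tag{2}$$
where the $\epsilon_i^t$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the inputs, and $M^*\in\mathbb R^{d\times T}$ has rank $r\ge1$.

Let $\Omega_i=\{t:i\in S_t\}$ and $b=\max_i|\Omega_i|$. Unlabelled inputs are dropped, so $n\le mT$. For a matrix $F$ with $T$ columns, let $F_{\Omega_i}$ be the submatrix of the columns in $\Omega_i$, and put
$$|F|_\Omega:=\max_i\|F_{\Omega_i}\|_2 .$$
Let the columns of $V\in\mathbb R^{T\times r}$ be an orthonormal basis of the row space of $M^*$, and let $v_t$ be the $t$-th row of $V$. Define
$$\kappa:=\max\{|V^\top|_\Omega^2,\ b/T\}\le1.$$
With the usual coherence $\mu=(T/r)\max_t|v_t|^2$, we have $\kappa\le\mu rb/T$.

Let $X$ be the matrix with rows $x_i^\top$, and let $X_t$ be $X$ with the rows outside $S_t$ set to zero. Put $L(M):=(X_tM^{(t)})_t$. Then (2) reads $Y=L(M^*)+\epsilon$, where $Y$ and $\epsilon$ vanish off the pattern.

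Let $\hat\Sigma$ be independent of these data and satisfy $0.99\Sigma\preceq\hat\Sigma\preceq1.01\Sigma$. We study
$$\hat M\in\arg\min_M\ \tfrac12\|Y-L(M)\|_F^2+\lambda\|\hat\Sigma^{1/2}M\|_* .\tag{3}$$
For isotropic features and $\hat\Sigma=I$, this is the ordinary trace norm estimator. We measure the error by
$$\mathrm{err}(M):=\frac1T\sum_{t}\big|\Sigma^{1/2}(M-M^*)^{(t)}\big| .$$

### 2.1. Upper Bounds

Throughout, $e^{-d}\le\delta\le1/2$.

**Theorem 3** *There is a universal constant $C_0$ such that, if*
$$m\ge C_0\big(r+d\kappa+\ln^3(T/\delta)\big),\tag{4}$$
*then the following hold with probability at least $1-\delta$.*

*(a) If $\sigma=0$, then $M^*$ is the unique minimizer of $\|\hat\Sigma^{1/2}M\|_*$ subject to $L(M)=Y$.*

*(b) If $\lambda>0$ and $\lambda\ge C_0\sigma\sqrt{m(d+T)}$, then every solution of (3) satisfies*
$$\mathrm{err}(\hat M)\le C\,\frac{\lambda}{m}\sqrt{\frac rT}\,\Big(1+\sqrt{\frac{rbd}{mT}}\Big).\tag{5}$$

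The smallest admissible $\lambda$ gives the rate in Theorem 1. For separate inputs, $b=1$ and $\kappa\ge r/T$, so the last factor in (5) is at most 2. For complete labels, (4) asks for $m\gtrsim d+\ln^3(T/\delta)$. No ordering of $T$ and $d$ is assumed.

**Remark.** The covariance need not be known. Condition (4) gives $n\ge mT/b\ge C_0d$. Set aside each input with probability $1/2$, and let $\hat\Sigma$ be the empirical covariance of those set aside. By Chernoff's bound and covariance estimation (Vershynin, 2018, Section 4.7), with probability $1-\delta$ this $\hat\Sigma$ is admissible and every task keeps at least $m/3$ labels. Only the constants change.

**Corollary 4** *Let the row space of $M^*$ be uniformly distributed and independent of the inputs and the noise. Put $\ell_0=\ln(dT/\delta)$. If $m\ge C(r+\ell_0^3)$ and $mT\ge Cd(r+b+\ell_0)$, then (4) holds with probability at least $1-\delta$.*

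The last factor in (5) can be of order $\sqrt r$ when the pool has only $O(d)$ inputs. The following procedure removes it. It uses the values of $r$ and $\sigma$. Let $[M]_r$ be $\hat\Sigma^{-1/2}$ times a best rank-$r$ approximation of $\hat\Sigma^{1/2}M$, and let $J=\lceil\log_2(2T)\rceil$.

1. Independently send each input to batch $j\in\{0,\dots,J\}$ with probability $p_j$, and otherwise discard it. Here $p_0=1/2$ and $p_j=2^{j-J-3}+1/(4J)$ for $j\ge1$. In batch $j$, keep $m_j=\lceil p_jm/2\rceil$ labels of each task.
2. Solve (3) on batch 0 with $\lambda=C_0\sigma\sqrt{m_0(d+T)}$, and set $M_0=[\hat M]_r$.
3. For $j=1,\dots,J$, use batch $j$. Fit each task by least squares in the column space of $M_{j-1}$, obtaining $\hat\theta_t$. With $k=\mathrm{rank}(M_{j-1})$, set
$$\tilde M^{(t)}=\hat\theta_t+\frac{\hat\Sigma^{-1}X_t^\top(Y^{(t)}-X_t\hat\theta_t)}{m_j-k},\qquad M_j=[\tilde M]_r .$$

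Step 3 combines the per-task least squares step of Nayer and Vaswani (2023) with singular value projection (Jain and Netrapalli, 2015).

**Theorem 5** *If $\sigma>0$ and $m\ge C\ln(2T)\,(r+d\kappa+\ln^3(T/\delta))$, then with probability at least $1-2\delta$,*
$$\|\Sigma^{1/2}(M_J-M^*)\|_2\le C\sigma\sqrt{\frac{d+T}{m}} .$$
*Consequently $\|\Sigma^{1/2}(M_J-M^*)\|_F\le C\sigma\sqrt{r(d+T)/m}$ and $\mathrm{err}(M_J)\le C\sigma\sqrt{r(d+T)/(mT)}$.*

### 2.2. Lower Bounds

**Theorem 6** *Let $r\le\min\{d,T\}$, and let $\Sigma$ be known.*

*(a) For every pattern and every $\sigma>0$, there is a distribution of rank-$r$ matrices $M^*$, with uniformly distributed row space, under which every estimator $M$ satisfies, with probability at least $c$,*
$$\frac{\|\Sigma^{1/2}(M-M^*)\|_F}{\sqrt T}\ge\mathrm{err}(M)\ge c\,\sigma\sqrt{\frac{r(d+T)}{mT}}.$$

*(b) Let $\sigma=0$, and let $M^*$ be the product of independent standard Gaussian $d\times r$ and $r\times T$ matrices. If $m<r$, or $mT<rd$, or $n<d$, then every estimator equals $M^*$ with probability zero.*

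*(c) For all positive integers $g,b,m$ and $T=rgb$, there are a pattern and a rank-$r$ matrix with $\mu=1$ and $\kappa=1/g$ such that, if $m<d\kappa$, infinitely many rank-$r$ matrices with the same row space give the same noiseless labels.*

Part (c) shows that the term $d\kappa$ cannot be removed from (4), even for perfectly incoherent matrices.

## 3. Proofs

We replace $x_i$ by $\Sigma^{-1/2}x_i$ and $M$ by $\Sigma^{1/2}M$. Then $X$ is standard Gaussian and the penalty is $\|KM\|_*$, where $K$ is fixed and $0.99I\preceq K^\top K\preceq1.01I$.

Put $\ell=\ln(mT/\delta)$. By taking $C_0$ large in (4), we may assume that $(r+d\kappa+\ell^3)/m$ is smaller than any prescribed constant. In particular, $bd\le mT$.

For a random matrix, write $\|N\|_{(p)}=(E\|N\|_2^p)^{1/p}$. Markov's inequality gives $\|N\|_2\le e\|N\|_{(p)}$ with probability at least $1-e^{-p}$. Besides Gaussian concentration, we use the following published results.

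**(F1)** If $G$ is standard Gaussian with at most $d$ columns and $N$ is fixed, then $\|G^\top N\|_{(p)}\le\|N\|_F+C\sqrt{d+p}\,\|N\|_2$. This is Chevet's inequality combined with concentration (Vershynin, 2018, Section 8.7).

**(F2)** With probability at least $1-2e^{-x^2/2}$, a standard Gaussian $m\times r$ matrix has all its singular values within $\sqrt r+x$ of $\sqrt m$ (Davidson and Szarek, 2001).

**(F3)** Let $N$ be a centered Gaussian $n\times T$ matrix. Let $\varsigma^2=\max\{\|ENN^\top\|_2,\|EN^\top N\|_2\}$, and let $v^2$ be the spectral norm of the covariance matrix of its entries. Then $E\|N\|_2\le C(\varsigma+v\ln^{3/2}(n+T))$ (Bandeira et al., 2023). By concentration, $\|N\|_{(\ell)}\le C(\varsigma+v\ell^{3/2})$.

**(F4)** If $H$ is a standard Gaussian $q\times d$ matrix and $s_l>0$, then $\xi=\sup\{\,||Hx|-\sqrt q|x||:\sum_lx_l^2/s_l\le1\}$ satisfies $E\xi^2\le C\sum_ls_l$ (Vershynin, 2018, Section 9.1).

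**(F5)** If a law $\pi$ has finite relative entropy with respect to the standard Gaussian law $\gamma$, the triangular (Knothe) map $\Phi$ from $\pi$ to $\gamma$ satisfies $\int|\Phi(x)-x|^2d\pi\le2\,\mathrm{KL}(\pi\|\gamma)$ (Talagrand, 1996).

### 3.1. Proof of Theorem 3

The proof rests on an RSC condition and a dual norm bound. We call orthogonal projections $\Pi_1,\dots,\Pi_T$ of $\mathbb R^n$ *adapted* if the range of $\Pi_t$ consists of vectors supported on $S_t$.

**Lemma 7** *Let the $\Pi_t$ be fixed and adapted. Let $F$ be a fixed matrix with $T$ columns and rank at most $m$, and let $\Gamma$ be standard Gaussian with $n$ rows. Then*
$$\|(\Pi_t\Gamma F^{(t)})_t\|_{(\ell)}\le C\sqrt m\,|F|_\Omega,\qquad\|(\Pi_t\epsilon^{(t)})_t\|_{(\ell)}\le C\sigma\sqrt{m+b}.$$

**Proof** Let $N$ be the first matrix, and let $\Gamma_i$ be the $i$-th row of $\Gamma$. We have
$$\|N\|_F^2\le\sum_i|F_{\Omega_i}^\top\Gamma_i|^2\le|F|_\Omega^2\|\Gamma\|_F^2,$$
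so $v\le|F|_\Omega$. Next,
$$ENN^\top=\sum_t|F^{(t)}|^2\Pi_t\preceq\max_i\|F_{\Omega_i}\|_F^2\,I\preceq m|F|_\Omega^2I .$$
For a unit vector $a$,
$$E|Na|^2=\sum_{i,j}\Big|\sum_{t\in\Omega_i}a_t(\Pi_t)_{ij}F^{(t)}\Big|^2\le|F|_\Omega^2\sum_ta_t^2\|\Pi_t\|_F^2\le m|F|_\Omega^2 .$$
The second matrix has $v\le\sigma$ and $\varsigma^2\le\sigma^2\max\{m,b\}$. Apply (F3), using $\ell^3\le m$. ∎

The next lemma is the key step. Let $D$ be any matrix chosen after seeing $G$. The lemma finds a basis in which the columns of $G$ can be replaced by exactly Gaussian vectors at a small cost.

**Lemma 8 (Coupling)** *Let $G$ be a standard Gaussian $n\times d$ matrix, and let $\mathcal F$ be an event determined by $G$ with $P(\mathcal F)\ge e^{-10d}$. On $\mathcal F$, let $D\in\mathbb R^{d\times T}$ be a measurable function of $G$ with countably many values and $\|D\|_*=1$.*

*Then there are an event $\mathcal F'\subseteq\mathcal F$ of positive probability and numbers $s_1\ge\dots\ge s_d>0$ with $\sum_ls_l\le3$, with the following property. Conditionally on $\mathcal F'$, there are a filtration $(\mathcal H_l)_{l=0}^d$, a random orthonormal basis $(e_l)$ of $\mathbb R^d$, and random vectors $\beta_l\in\mathbb R^r$ and $h_l\in\mathbb R^n$ such that:*

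1. *$|D^\top e_l|\le s_l$ for all $l$.*
2. *$\sum_l\beta_l\beta_l^\top=I_r$ and $\sum_l\langle V\beta_l,D^\top e_l\rangle\ge\|DV\|_*-0.04$.*
3. *$\beta_l$ is $\mathcal H_{l-1}$-measurable. The vector $h_l$ is $\mathcal H_l$-measurable, standard Gaussian, and independent of $\mathcal H_{l-1}$.*
4. *$E\sum_ls_l|Ge_l-h_l|\le22\sqrt d$.*

**Proof** For every nonzero subspace of $\mathbb R^d$, fix a $0.01$-net of its unit sphere with at most $300^d$ points.

*Choice of $e_l$.* Put $D_1=D$. In $\{e_1,\dots,e_{l-1}\}^\perp$, let $u$ be a top left singular vector of $D_l$, and let $e_l$ be a net point with $|e_l-u|\le0.01$. Put $D_{l+1}=(I-e_le_l^\top)D_l$ and $a_l=\|D_l\|_2$. Then $(a_l)$ is nonincreasing, and $|D^\top e_l|=|D_l^\top e_l|\le a_l$.

The projection shrinks the top singular component of $D_l$ to norm at most $0.01a_l$. It does not increase the trace norm of the remainder. Hence $\|D_{l+1}\|_*\le\|D_l\|_*-0.99a_l$, and so $\sum_la_l\le2$.

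*Choice of $\beta_l$.* Let $f_l\in\mathbb R^d$ be $V^\top D^\top e_l$ padded with zeros. By the polar decomposition, there is an orthonormal basis $(o_l)$ with $\sum_l\langle o_l,f_l\rangle=\|DV\|_*$.

For $l=1,\dots,d$ in turn, let $Q$ be the plane rotation that moves $o_l$ to a nearest net point of $\{o_1,\dots,o_{l-1}\}^\perp$. If that space is a line, then $Q=I$. Replace $o_j$ by $Qo_j$ for all $j\ge l$. This keeps the basis orthonormal and changes $\sum_j\langle o_j,f_j\rangle$ by at most
$$\|Q-I\|_*\Big\|\sum_{j\ge l}f_jo_j^\top\Big\|_2\le0.02\,\|D_lV\|_2\le0.02\,a_l .$$
The total loss is at most $0.04$. Let $\beta_l$ be the first $r$ coordinates of the final $o_l$. This gives property 2.

*Choice of $s_l$.* Put $s_l=(\lfloor da_l\rfloor+1)/d$. This sequence is nonincreasing, dominates $(a_l)$, and has sum at most 3. It takes at most $\binom{3d}{d}\le8^d$ values. It is therefore constant on an event $\mathcal F'\subseteq\mathcal F$ with $P(\mathcal F')\ge e^{-13d}$. From now on we condition on $\mathcal F'$.

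*Choice of $h_l$.* Let $\omega_l\in[300^{2d}]$ index the two net points $(e_l,o_l)$. Then $\omega_1,\dots,\omega_l$ determine $e_l$ and $\beta_l$. Put $g_l=Ge_l$. Let $\mathcal H_{l-1}$ be generated by $\omega_1,\dots,\omega_l$ and $g_1,\dots,g_{l-1}$, and let $\mathcal H_d$ be generated by all these variables. Let $\pi_l$ be the law of $g_l$ given $\mathcal H_{l-1}$.

For any fixed orthonormal $e_1,\dots,e_k$, the vector $(Ge_1,\dots,Ge_k)$ is standard Gaussian before conditioning. Hence $(\omega_l,g_l)_{l\le k}$ has density at most $300^{2dk}/P(\mathcal F')$ with respect to independent uniform indices and standard Gaussian vectors. Apply the chain rule for relative entropy, and drop the nonnegative terms that belong to the indices. This gives
$$\sum_{l\le k}E\,\mathrm{KL}(\pi_l\|\gamma)\le2dk\ln300+13d\le25dk\qquad\text{for every }k .$$
Let $h_l$ be the image of $g_l$ under the triangular map from $\pi_l$ to $\gamma$. This gives property 3.

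By (F5), $\sum_{l\le k}E|g_l-h_l|^2\le50dk$ for every $k$. Since $(s_l)$ is nonincreasing, summation by parts gives $\sum_ls_lE|g_l-h_l|^2\le150d$. Property 4 follows from the Cauchy–Schwarz inequality. ∎

**Lemma 9 (RSC condition)** *Let $G$ be standard Gaussian with $n$ rows and at most $d$ columns. Let the $\Pi_t$ be fixed adapted projections of rank $q$. Each of the following statements holds with probability at least $1-e^{-10d}$.*

*(a) For all $D$,*
$$\sum_t\Big||\Pi_tGD^{(t)}|-\sqrt q\,|D^{(t)}|\Big|\le C\sqrt{T+bd}\,\|D\|_* .$$

*(b) If $q\ge m/2$ and (4) holds, then for all $D$,*
$$\|DV\|_*\le C\sqrt{r/m}\,\big\|(\Pi_tGD^{(t)})_t\big\|_F+0.2\|D\|_* .$$

**Proof** By adding columns to $G$ and zero rows to $D$, we may assume that $G$ has $d$ columns. Suppose that one of the statements fails on an event $\mathcal F$ of probability at least $e^{-10d}$. On $\mathcal F$, let $D$ be the first violating matrix in a fixed countable dense subset of $\{\|D\|_*=1\}$, and apply Lemma 8. We find an outcome in $\mathcal F'$ at which $D$ satisfies the inequality, which is a contradiction.

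(a) The matrix $H=(h_l)_l$ is standard Gaussian. Let $z_t\in\mathbb R^d$ have coordinates $z_{tl}=\langle e_l,D^{(t)}\rangle$. Then $|z_t|=|D^{(t)}|$ and $\sum_tz_{tl}^2\le s_l^2$, and
$$GD^{(t)}=Hz_t+\sum_lz_{tl}(Ge_l-h_l).$$
Let $\xi_t$ be the supremum in (F4) for $\Pi_tH$. For every $\zeta\in\mathbb R^n$ we have $\sum_t|\Pi_t\zeta|^2\le b|\zeta|^2$. By the Cauchy–Schwarz inequality, the left side of (a) is at most
$$\Big(\sum_t\xi_t^2\Big)^{1/2}\Big(\sum_{t,l}\frac{z_{tl}^2}{s_l}\Big)^{1/2}+\sqrt b\sum_ls_l|Ge_l-h_l| .$$
The double sum is at most 3. So this expression has expectation at most $C\sqrt{T+bd}$, and some outcome satisfies (a).

(b) Put $\Gamma=\sum_lh_l\beta_l^\top$. For a fixed matrix $A$, property 3 shows that
$$\exp\sum_{l\le k}\Big(\mathrm i\langle h_l,A\beta_l\rangle+\tfrac12|A\beta_l|^2\Big)$$
is a martingale in $k$. Since $\sum_l|A\beta_l|^2=\|A\|_F^2$, the matrix $\Gamma$ is exactly standard Gaussian.

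Define $N=q^{-1}(\Pi_t\Gamma v_t)_t$. A direct computation and Lemma 7 give
$$E\|N\|_F^2=r/q,\qquad E\|N\|_2\le C\sqrt{\kappa/m}.\tag{6}$$

Fix $l$ and $t$, and put $c_j=\langle\beta_j,v_t\rangle$, so that $\sum_jc_j^2=|v_t|^2$. The $t$-th coordinate of $q(N^\top h_l-V\beta_l)$ equals
$$h_l^\top\Pi_t\sum_{j<l}c_jh_j\;+\;c_l\big(|\Pi_th_l|^2-q\big)\;+\;\sum_{j>l}c_j\,h_l^\top\Pi_th_j .$$
Each $c_j$ is $\mathcal H_{j-1}$-measurable. By orthogonality of martingale increments, the three terms have second moments at most $q|v_t|^2$, $2q|v_t|^2$ and $q|v_t|^2$. Summing over $t$ gives
$$E|N^\top h_l-V\beta_l|^2\le12r/q.\tag{7}$$

We also have $\langle N,(\Pi_tGD^{(t)})_t\rangle=\sum_l\langle N^\top Ge_l,D^\top e_l\rangle$. Properties 1 and 2 therefore yield
$$\|DV\|_*-0.04\le\|N\|_F\big\|(\Pi_tGD^{(t)})_t\big\|_F+\sum_ls_l|N^\top h_l-V\beta_l|+\|N\|_2\sum_ls_l|Ge_l-h_l| .$$
By Markov's inequality, there is an outcome at which $\|N\|_F$, $\|N\|_2$ and the two sums are each at most five times their means. At this outcome, (6), (7) and property 4 bound the last two terms by $C\sqrt{(r+d\kappa)/m}\le0.16$. This proves (b). ∎

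**Lemma 10 (Dual norm bound)** *Assume (4). Let $Z$ be standard Gaussian of size $n\times r$, and let $Z_t$ be $Z$ with the rows outside $S_t$ set to zero. For a fixed $W\in\mathbb R^{r\times T}$, the matrix $N_0=(Z_t(Z_t^\top Z_t)^{-1}W^{(t)})_t$ satisfies*
$$\|N_0\|_{(\ell)}\le C|W|_\Omega/\sqrt m .$$

The proof is in Appendix A. We now prove the theorem.

Rotate $\mathbb R^d$ so that the first $r$ coordinates span the column space of $M^*$. Split $X=[Z,G]$ accordingly, and split any $\Delta\in\mathbb R^{d\times T}$ into its first $r$ rows $\Theta$ and its remaining rows $D$. Let $Q_t$ project onto the range of $Z_t$. Let $P_t$ project onto the orthogonal complement of that range among vectors supported on $S_t$. Then
$$L(\Delta)^{(t)}=Z_t\Theta^{(t)}+(Q_t+P_t)GD^{(t)},\qquad P_tL(\Delta)^{(t)}=P_tGD^{(t)}.\tag{8}$$

Conditionally on $Z$, we apply Lemma 9(a) to $(P_t)$ and to $(Q_t)$, and Lemma 9(b) to $(P_t)$. By (F2), we may assume that $Z_t^\top Z_t\succeq(m/2)I$ for all $t$. We use fewer than twenty events in total. Each fails with probability at most $Ce^{-\ell}=C\delta/(mT)$ or at most $e^{-10d}\le\delta/512$. So all of them hold with probability at least $1-\delta$.

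*Growth of the penalty.* Choose the basis $V$ so that $KM^*=U\Lambda V^\top$ is a compact singular value decomposition. Let $P_U^\perp$ and $P_V^\perp$ project onto the complements of the ranges of $U$ and $V$. The subgradient inequality for the trace norm gives
$$\|K(M^*+\Delta)\|_*-\|KM^*\|_*\ge\langle K^\top UV^\top,\Delta\rangle+\|P_U^\perp K\Delta P_V^\perp\|_* .$$
For $x=(x_1;x_2)$ we have $|P_U^\perp Kx|=\min_z|K(x-(z;0))|\ge0.99|x_2|$. Hence the last term is at least $0.99(\|D\|_*-\|DV\|_*)$.

Let $W$ be the first $r$ rows of $K^\top UV^\top$. The inner product is at least $\langle W,\Theta\rangle-1.01\|DV\|_*$.

Take $N_0$ from Lemma 10. Since $Z_t^\top N_0^{(t)}=W^{(t)}$,
$$\langle W,\Theta\rangle=\langle N_0,L(\Delta)\rangle-\langle G^\top N_0,D\rangle .$$
We have $\|N_0\|_F\le C\sqrt{r/m}$ and $\|N_0\|_2\le C\sqrt{\kappa/m}$. Since $N_0$ is independent of $G$, (F1) gives $\|G^\top N_0\|_2\le C\sqrt{(r+d\kappa)/m}\le0.09$.

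Combining these bounds with Lemma 9(b) and (8), we obtain for all $\Delta$
$$\|K(M^*+\Delta)\|_*-\|KM^*\|_*\ge\tfrac12\|D\|_*-C\sqrt{r/m}\,\|L(\Delta)\|_F .\tag{9}$$

*Part (a).* Suppose that $L(\Delta)=0$ and the penalty does not increase. Then (9) gives $D=0$. Each $Z_t$ is injective, so (8) gives $\Theta=0$.

*Part (b).* Put $\epsilon_Q=(Q_t\epsilon^{(t)})_t$ and $\epsilon_P=(P_t\epsilon^{(t)})_t$. By (8),
$$\langle\epsilon,L(\Delta)\rangle=\langle\epsilon_Q,L(\Delta)\rangle+\langle G^\top\epsilon_P,D\rangle .$$
Gaussian concentration gives $\|\epsilon_Q\|_F\le C\sigma\sqrt{rT+d}\le\lambda\sqrt{r/m}$. Lemma 7 and (F1) give
$$\|G^\top\epsilon_P\|_2\le C\sigma\sqrt{mT+d(m+b)}\le\lambda/4 .$$

Now take $\Delta=\hat M-M^*$. Comparing the objective at $\hat M$ and at $M^*$, and using (9), we get
$$\tfrac12\|L(\Delta)\|_F^2+\tfrac\lambda4\|D\|_*\le C\lambda\sqrt{r/m}\,\|L(\Delta)\|_F .$$
Therefore
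$$\|L(\Delta)\|_F\le C\lambda\sqrt{r/m},\qquad\|D\|_*\le C\lambda r/m.\tag{10}$$

By (8), Lemma 9(a) for $(P_t)$ and for $(Q_t)$ gives, respectively,
$$\sqrt{m-r}\sum_t|D^{(t)}|\le\sqrt T\|L(\Delta)\|_F+C\sqrt{T+bd}\,\|D\|_*,$$
$$\sqrt{m/2}\sum_t|\Theta^{(t)}|\le\sqrt T\|L(\Delta)\|_F+\sqrt r\sum_t|D^{(t)}|+C\sqrt{T+bd}\,\|D\|_* .$$
Substituting (10), and using $r\le m/2$, proves (5). ∎

### 3.2. Proofs of Corollary 4 and Theorem 5

**Proof of Corollary 4** If $m\ge3C_0d$, the claim follows from $\kappa\le1$. Otherwise $n\le3C_0dT$, so $\ln(n/\delta)\le C\ell_0$. It suffices to show that $\kappa\le C(b+r+\ell_0)/T$. This is trivial unless $T\ge C(r+\ell_0)$.

In that case, write $V=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. By (F2) and a union bound, the following hold with probability $1-\delta$. First, $\Gamma^\top\Gamma\succeq(T/4)I$. Second, for every $i$, the rows of $\Gamma$ in $\Omega_i$ form a matrix of spectral norm at most $C\sqrt{b+r+\ell_0}$. The bound on $\kappa$ follows. ∎

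**Proof of Theorem 5** By Chernoff's bound, step 1 can be carried out with probability at least $1-\delta/2$. We condition on the partition. The batches are then independent, and passing to a batch does not increase $b$ or $\kappa$. Since $m_j\ge m/(8J)$, every batch satisfies (4) with an arbitrarily large constant.

Put $\tau=\sigma\sqrt{(d+T)/m}$. For any $M$, optimality of the truncation gives
$$\|[M]_r-M^*\|_2\le2.1\|M-M^*\|_2 .$$
By Theorem 3, with probability $1-\delta$,
$$\|M_0-M^*\|_2\le2.1\,T\,\mathrm{err}(\hat M)\le CT^{3/2}\tau .$$

Consider round $j$, conditionally on the earlier batches. Rotate $\mathbb R^d$ so that the first $k$ coordinates span the column space of $M_{j-1}$. Split $X=[Z,G]$ and define $P_t$ as before. Let $R$ be the last $d-k$ rows of $M^*$. Then
$$\|R\|_2\le\|M_{j-1}-M^*\|_2,\qquad\|R\|_F\le\sqrt r\|R\|_2,\qquad|R|_\Omega\le\sqrt\kappa\|R\|_2 .$$
Put $\eta_t=GR^{(t)}+\epsilon^{(t)}$, and define
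$$A=\big((Z_t^\top Z_t)^{-1}Z_t^\top\eta_t\big)_t,\qquad B=\frac{(G^\top P_t\eta_t)_t}{m_j-k}-R .$$
Step 3 gives
$$\tilde M-M^*=\binom A0+(K^\top K)^{-1}\binom 0B+\big((K^\top K)^{-1}-I\big)\binom 0R .\tag{11}$$

Let $u=\ln(CT/\delta)$. Then $u\le C(d+T)$ and $u\le\ln(m_jT/\delta)$. The estimates below hold with probability at least $1-\delta/(4T)$.

*The term $A$.* Condition on $Z$, with $Z_t^\top Z_t\succeq(m_j/2)I$ for all $t$. For a unit vector $w$, the Gaussian vector $A^\top w$ has mean square norm at most $2(r\|R\|_2^2+\sigma^2T)/m_j$. Its covariance has norm at most $2(\kappa\|R\|_2^2+\sigma^2)/m_j$. A union bound over a $1/2$-net with at most $5^r$ points gives
$$\|A\|_2\le Cm_j^{-1/2}\big(\sqrt{r+u}\,\|R\|_2+\sigma\sqrt{T+r+u}\big).$$

*The term $B$.* Put $\Psi(G_1,G_2)=(G_1^\top P_tG_2R^{(t)})_t$, so that $E\Psi(G,G)=(m_j-k)R$. Let $G'$ be an independent copy of $G$, and let $G_\pm=(G\pm G')/\sqrt2$. These two matrices are independent and standard Gaussian, and
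$$\Psi(G,G)-\Psi(G',G')=\Psi(G_+,G_-)+\Psi(G_-,G_+).$$
Jensen's inequality, (F1) and Lemma 7 then give
$$\|\Psi(G,G)-E\Psi(G,G)\|_{(u)}\le2\|\Psi(G',G)\|_{(u)}\le C\sqrt{m_j(r+d\kappa+u)}\,\|R\|_2 .$$
By (F1) and Lemma 7 again, the noise part $G^\top(P_t\epsilon^{(t)})_t$ has norm at most
$$C\sigma\sqrt{m_jT+(d+u)(m_j+b)}\le C\sigma\sqrt{m_j(d+T)} .$$

Substitute these bounds into (11) and truncate. Since $\|(K^\top K)^{-1}-I\|_2\le0.011$, we obtain
$$\|M_j-M^*\|_2\le\tfrac18\|M_{j-1}-M^*\|_2+C\sigma\sqrt{(d+T)/m_j}.$$
We have $m_j\ge2^{j-J-4}m$ and $8^{-J}\le T^{-3}$, so iteration gives $\|M_J-M^*\|_2\le C\tau$. Since $J\le2T$, the total failure probability is at most $2\delta$. The other two bounds follow because $M_J-M^*$ has rank at most $2r$. ∎

### 3.3. Proof of Theorem 6

(a) If $T\ge d$, take $M^*=UA$, where $U$ is fixed and has $r$ orthonormal columns. If $T<d$, take $M^*=AV^\top$, where $V$ is uniformly distributed and is revealed to the estimator. In both cases let $A$ have i.i.d. $\mathcal N(0,\sigma^2/m)$ entries. The row space is uniform, and $M^*=\mathcal I(A)$ for a known linear isometry $\mathcal I$.

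The posterior of $A$ is Gaussian, with covariance
$$\mathcal C=\sigma^2(mI+\mathcal I^*L^*L\,\mathcal I)^{-1}\preceq(\sigma^2/m)I .$$
Since $EL^*L=mI$, operator convexity of the inverse gives $E\,\mathcal C\succeq(\sigma^2/2m)I$, conditionally on $\mathcal I$.

Let $\Xi$ be $M^*$ minus its posterior mean. Put $a_t^2=E[|M^{*(t)}|^2\mid\mathcal I]$ and $\alpha_t^2=E[|\Xi^{(t)}|^2\mid X,\mathcal I]$. Then $\alpha_t\le a_t$ and $E[\alpha_t^2\mid\mathcal I]\ge a_t^2/2$. Hence $E\alpha_t\ge Ea_t/2$.

Let $\rho^2=\sigma^2r\max\{d,T\}/(mT)$. In the two cases, $a_t^2$ equals $\sigma^2r/m$ and $\sigma^2d|v_t|^2/m$ respectively. So $Ea_t^2=\rho^2$ and $Ea_t\ge c\rho$. By the equivalence of Gaussian moments, $\chi=T^{-1}\sum_t|\Xi^{(t)}|$ satisfies $E\chi\ge c\rho$, and clearly $E\chi^2\le\rho^2$. The Paley–Zygmund inequality gives $P(\chi\ge c\rho)\ge c$.

By Anderson's inequality, a centered Gaussian measure gives a centered norm ball at least as much mass as any translate of that ball. Applying this to the posterior gives $P(\mathrm{err}(M)\ge c\rho)\ge P(\chi\ge c\rho)$ for every estimator $M$.

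(b) If $m<r$, reveal the left factor of $M^*$. If $mT<rd$ or $n<d$, reveal the right factor. In each case the labels are a linear function of the remaining Gaussian factor, and this function has a nontrivial kernel. So the posterior of $M^*$ has no atoms.

(c) Split the tasks into $r$ classes, and split each class into $g$ groups of $b$ tasks. Give each group its own $m$ inputs. Let all tasks in class $j$ share a parameter $\theta_j$, where $\theta_1,\dots,\theta_r$ are linearly independent. The normalized class indicators form a basis $V$ of the row space, so $\mu=1$ and $\kappa=1/g$.

The first class sees only $gm<d$ inputs. Any small perturbation of $\theta_1$ orthogonal to these inputs preserves the labels, the rank and the row space. ∎

## 4. Conclusion

With Gaussian inputs, trace norm MTL does not need independent samples or randomly missing labels. For generic tasks of rank at least $\ln^3(dT)$, every balanced pattern allows exact recovery within a constant factor of the counting bounds. With a further logarithmic factor in the number of labels, the minimax error rate is attainable in polynomial time.

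Our proofs use the rotation invariance of the Gaussian law, and they require the pattern to be independent of the inputs and the noise. We do not know whether the last factor in (5) is necessary for the unrefined estimator, or whether $\ln^3T$ in (4) can be replaced by $\ln T$.

## Appendix A. Proof of Lemma 10

By scaling, assume $|W|_\Omega=1$, so that $\|W\|_F\le\sqrt T$. Put
$$A_t=Z_t^\top Z_t,\qquad F=(A_t^{-1}W^{(t)})_t,\qquad\zeta=m\max_t\|A_t^{-1}\|_2 .$$
Each diagonal entry of $A_t^{-1}$ is the reciprocal of a $\chi^2_{m-r+1}$ variable. Bounding the norm by the trace gives $\|\zeta\|_{L_{2\ell}}\le Cr$. We also have the crude bounds
$$\|N_0\|_2\le\sqrt{\zeta T/m},\qquad|F|_\Omega\le\zeta\sqrt T/m.\tag{12}$$
In particular, $\|N_0\|_{(\ell)}$ is finite.

**Linearization.** The map $Z\mapsto N_0$ is odd, so $EN_0=0$. Its derivative in the direction $\Gamma$ is $N_1-N_2$, where
$$N_1=(P_t\Gamma F^{(t)})_t,\qquad N_2=(Z_tA_t^{-1}\Gamma^\top N_0^{(t)})_t,$$
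and $P_t$ is as in Section 3.1. Let $\Gamma$ be an independent standard Gaussian matrix. The Maurey–Pisier inequality (Pisier, 1986) states that
$$\|N_0-EN_0\|_{(\ell)}\le\tfrac\pi2\|N_1-N_2\|_{(\ell)} .$$
Its proof integrates the derivative along the arc $Z\cos\theta+\Gamma\sin\theta$. It applies here because this arc almost surely avoids the set where some $A_t$ is singular, which has codimension $m-r+1\ge2$.

Condition on $Z$. Lemma 7 gives $\|N_1\|_{(\ell)}\le C\sqrt m|F|_\Omega$. For $N_2$, we use $\|Z_tA_t^{-1}\|_2^2\le\zeta/m$ to bound the parameters in (F3). First,
$$\|N_2\|_F^2\le\frac\zeta m\|N_0\|_2^2\|\Gamma\|_F^2 .$$
Second, since $Z_t$ is supported on the rows in $S_t$,
$$\|EN_2N_2^\top\|_2\le\frac\zeta m\max_i\sum_{t\in\Omega_i}|N_0^{(t)}|^2\le\frac{\zeta^2r}{m^2}.$$
Third, for a unit vector $a$,
$$E|N_2a|^2=\sum_{i,j}\Big|\sum_ta_t(Z_tA_t^{-1})_{ij}N_0^{(t)}\Big|^2\le\frac{\zeta r}m\|N_0\|_2^2 .$$
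Applying (F3) and then integrating over $Z$ gives
$$\|N_0\|_{(\ell)}\le C\,\Big\|\sqrt m\,|F|_\Omega+\frac\zeta{\sqrt m}+\sqrt{\frac{\zeta(r+\ell^3)}m}\,\|N_0\|_2\Big\|_{L_\ell}.\tag{13}$$

**A good event.** Put $B_t=mA_t^{-1}-I$ and $\eta=C\sqrt{(r+\ell^2)/m}\le1$. Let $\mathcal G$ be the event $\max_t\|B_t\|_2\le\eta$. By (F2) with $x=4\ell$, we have $P(\mathcal G^c)\le e^{-7\ell^2}$. By (12) and the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most
$$Cr\sqrt{T/m}\,(mT)^{-3}\le C/\sqrt m$$
to (13). On $\mathcal G$ we have $\zeta\le2$.

**The term $|F|_\Omega$.** We have $mF=W+(B_tW^{(t)})_t$. Let $O$ be an independent Haar orthogonal $r\times r$ matrix. Replacing $Z$ by $ZO$ preserves its law and the event $\mathcal G$, and it replaces $B_t$ by $O^\top B_tO$. So it suffices to bound $|(B_tOW^{(t)})_t|_\Omega$ for fixed $B_t$ with $\|B_t\|_2\le\eta$.

Realize $O$ as the polar factor of a standard Gaussian $r\times r$ matrix $\Gamma_0$. Then $E[\Gamma_0\mid O]=\alpha O$, where $\alpha=E\|\Gamma_0\|_*/r\ge c\sqrt r$. By Jensen's inequality, we may replace $O$ by $\Gamma_0/\alpha$.

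Fix $i$ and a unit vector $w$. The Gaussian vector $(w^\top B_t\Gamma_0W^{(t)})_{t\in\Omega_i}$ has mean square norm at most $\eta^2r$. Its covariance has norm at most $\eta^2$, because for every unit vector $a$,
$$\Big\|\sum_{t\in\Omega_i}a_tB_tw\,(W^{(t)})^\top\Big\|_F^2\le\|W_{\Omega_i}\|_2^2\sum_ta_t^2|B_tw|^2\le\eta^2 .$$
Take a union bound over $i\le n$ and over a $1/2$-net of $5^r$ vectors $w$. This gives
$$\big\|\,|(B_tOW^{(t)})_t|_\Omega\,\big\|_{L_\ell}\le C\eta\sqrt{\frac{r+\ell}{r}}\le C\sqrt{\frac{r+\ell^3}{m}}\le1 .$$
Hence $\big\||F|_\Omega1_{\mathcal G}\big\|_{L_\ell}\le2/m$.

Substituting these bounds into (13), we obtain
$$\|N_0\|_{(\ell)}\le\frac C{\sqrt m}+C\sqrt{\frac{r+\ell^3}m}\,\|N_0\|_{(\ell)} .$$
Under (4), the last coefficient is at most $1/2$, and the lemma follows. ∎
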